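\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Data value from the classical central limit theorem: A coupling proof of the data usefulness formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An analyst who can buy one more dataset would like to know what it is worth. By how much will it lower the excess risk? Zhang and Rothenh\"ausler showed that, under random distribution shift, the limiting relative reduction equals their Data Usefulness Coefficient (DUC). Their proof rests on a central limit theorem developed for samples from randomly perturbed distributions. We give a short, self-contained proof that uses only the law of large numbers and the central limit theorem for i.i.d.\ variables. We generate the observations by quantile transforms and assign the random weights by ranks. Sampling error and distribution shift then become independent i.i.d.\ averages, and one elementary lemma controls both remainders. The argument proves the whole theorem and needs fewer assumptions.
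\end{abstract}

\section{Introduction}

Suppose an analyst fits a model for a target population from $K$ datasets and is offered one more. Each dataset differs from the target for two reasons: it is a finite sample, and its population may be shifted. \citet[Theorem~1]{ZR25} determine the value of the offer when the shifts are random. For optimally weighted empirical risk minimization, the new dataset removes a fraction $\rho^2$ of the excess risk. This fraction, the DUC, does not depend on the loss.

The difficulty is that the data are drawn from distributions that are themselves random, so the observations are dependent. The existing proof handles this with a distributional central limit theorem (CLT), built in stages. It imports a CLT for the perturbed population means, applies the Berry--Esseen bound conditionally on the perturbation, and combines the two Gaussian limits. This covers bounded functions, and a truncation argument then extends it to unbounded ones.

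We instead construct the model so that the dependence is negligible. To illustrate, take $n$ observations from one source whose distribution has been reweighted on $m$ regions, with $n$ and $m$ of the same order. In our construction, the sample mean of a centered, square-integrable function $\phi$ is
\[
\underbrace{\frac1m\sum_{i=1}^m (V_i-1)\,\phi(U_i^{(0)})}_{\text{distribution shift}}
\;+\;\underbrace{\frac1n\sum_{i=1}^n\phi(U_i^{(1)})}_{\text{sampling error}}\;+\;o_p(m^{-1/2}).
\]
Here the $V_i$ are the weights, the $U$'s are draws from the \emph{unperturbed} distribution, and all these variables are independent. The classical CLT applies directly.

\paragraph{Our contribution.} The DUC formula is due to \citet{ZR25}. We contribute a new proof with three features:
\begin{itemize}
\item \textbf{Only i.i.d.\ limit theorems}: There is no triangular-array or conditional CLT, no Berry--Esseen bound, and no truncation.
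\item \textbf{One lemma, used twice}: Both remainders vanish because an $L^2$ function takes nearly the same value at two nearby uniform variables.
\item \textbf{Fewer assumptions}: We need no bounded loss, Lipschitz Hessian, third derivatives, lower bound on the random weights, or positivity of the dataset weights.
\end{itemize}

\paragraph{Paper outline.} Section~\ref{sec:setting} describes the model and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the theorem, Section~\ref{sec:coupling} gives the coupling, and Section~\ref{sec:discussion} compares the two proofs. All proofs are in Appendices~\ref{app:main} and~\ref{app:support}.

\section{Setting}\label{sec:setting}

We use the random shift model as constructed in Appendix~A.1 of \citet{ZR25}. There a covariate--outcome pair is written as $(X,y)=h(u)$ for a fixed measurable map $h$ on $[0,1]$, and the perturbation acts on $u$. Absorbing $h$ into the loss, we take the data space to be $[0,1]$ and the unperturbed distribution $P_f$ to be uniform.

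Let $W=(W^{(1)},\dots,W^{(K+1)})$ be a random vector whose coordinates are positive, with mean one and finite variance. The coordinates may be dependent. Attach i.i.d.\ copies $W_1,\dots,W_m$ of $W$ to the bins $I_j=((j-1)/m,\,j/m]$. The random distribution $P_k$ has density
\[
W_j^{(k)}/\bar W^{(k)}\quad\text{on } I_j,\qquad\text{where }\ \bar W^{(k)}=\frac1m\sum_{j=1}^m W_j^{(k)}.
\]
The target is $P_1$ and the candidate source is $P_{K+1}$. Given the weights, the observations $D_i^{(k)}\sim P_k$, for $i\le n_k$ and $k\le K+1$, are independent. Limits are taken as $m\to\infty$ with $m/n_k\to c_k\in(0,\infty)$.

\paragraph{Notation.} We write $E_f\phi$ and $E_k\phi$ for the integrals of $\phi$ under $P_f$ and $P_k$, and $\hat E_k\phi$ for its average over sample $k$. The symbol $E$ averages over all randomness, and $L^p$ means $L^p(P_f)$. Table~\ref{tab:notation} lists the remaining symbols. A vector in $\R^K$ is regarded as a vector in $\R^{K+1}$ with last coordinate zero.

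\begin{table}[ht]
\centering
\caption{Notation for risks and dataset weights.}
\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Notation} & \textbf{Description}\\ \midrule
$\ell_\theta(u)$ & Loss of the parameter $\theta\in\Theta\subset\R^d$ at the data point $u$\\
$R_f(\theta),\ R_1(\theta)$ & Unperturbed risk $E_f\ell_\theta$ and target risk $E_1\ell_\theta$\\
$\mathcal B_K$ & Vectors $\beta\in\R^K$ with $\sum_k\beta_k=1$\\
$W^\beta,\ \hat E_\beta$ & $\sum_k\beta_kW^{(k)}$ and $\sum_k\beta_k\hat E_k$\\
$\langle\beta,\gamma\rangle_C,\ \|\beta\|_C^2$ & $\sum_kc_k\beta_k\gamma_k$ and $\sum_kc_k\beta_k^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

Our argument draws on the literature on random shift, on couplings from rank statistics and the bootstrap, and on classical M-estimation.

\paragraph{Random distribution shift.} \citet{JR22} introduced the model and proved a distributional CLT for one source, using Lindeberg's theorem and the Berry--Esseen bound. \citet{JR24} treated several sources and weighted empirical risk minimization when sampling error is negligible. The closest work is \citet{ZR25}, whose proof builds on that paper and on a truncation argument of \citet{JER24}. \citet{JJRF25} give a corresponding excess risk formula for temporal shifts, again assuming third derivatives. More recently, \citet{JinR26} extend the distributional CLT, and \citet{ZR26} adapt it to prediction from summaries. To our knowledge, the coupling below has not been used for this model.

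\paragraph{Rank and quantile couplings.} Both halves of the coupling have classical origins. Replacing a score evaluated at a rank by a function of the underlying uniform variable is the method of \citet{H61} for linear rank statistics; see also \citet[Chapter~13]{vdV98}. \citet{MN92} applied H\'ajek's theory to exchangeably weighted means. Comparing two sample means through an $L^2$ coupling of their summands is the approach of \citet{BF81} to the bootstrap. We borrow these ideas and prove what we need of them.

\paragraph{M-estimation and projection.} Our finite-net argument and Taylor expansions are standard \citep[Chapters~5 and~19]{vdV98}. Our last step is the regression argument of \citet{ZR25} in Hilbert space notation. The first version of their paper already describes the DUC as a squared cosine.

\section{Data usefulness for weighted empirical risk minimization}\label{sec:main}

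For $\beta\in\mathcal B_{K+1}$, let $\hat\theta(\beta)$ minimize $\hat E_\beta\ell_\theta$ over $\Theta$, and let $\theta_1$ minimize $R_1$. Any measurable choice of minimizers will do. For $G>0$, the clipped excess risk is
\[
\mathcal E(\beta)=E\Big[\min\big\{R_1(\hat\theta(\beta))-R_1(\theta_1),\ G/m\big\}\Big].
\]
The original definition also clips at $-G/m$, which has no effect because the excess risk is nonnegative. Put
\[
q(\beta)=E[(W^{(1)}-W^\beta)^2]+\|\beta\|_C^2>0,
\]
and define
\[
\beta^*=\argmin_{\mathcal B_K}q,\qquad
\beta^+=\argmin_{\mathcal B_{K+1}}q,\qquad
\beta'=\argmin_{\beta\in\mathcal B_K}\ E[(W^{(K+1)}-W^\beta)^2]+\|\beta\|_C^2 .
\]
These exist and are unique because every $c_k$ is positive. The excess risks without and with the candidate are $\mathcal E^K=\mathcal E(\beta^*)$ and $\mathcal E^{K+1}=\mathcal E(\beta^+)$.

\begin{theorem}[Data usefulness formula of Zhang and Rothenh\"ausler]\label{thm:main}
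Under the regularity conditions of Appendix~\ref{app:conditions}, both limits below exist, and
\[
\lim_{G\to\infty}\ \lim_{m\to\infty}\ \frac{\mathcal E^K-\mathcal E^{K+1}}{\mathcal E^K}=\rho^2_{K+1|1,\dots,K},
\]
where
\begin{equation}\label{eq:duc}
\rho^2_{K+1|1,\dots,K}=
\frac{\big(\Cov(W^{(1)}-W^{\beta^*},\,W^{(K+1)}-W^{\beta'})+\langle\beta^*,\beta'\rangle_C\big)^2}
{\big(\Var(W^{(1)}-W^{\beta^*})+\|\beta^*\|_C^2\big)\big(\Var(W^{(K+1)}-W^{\beta'})+\|\beta'\|_C^2+c_{K+1}\big)}.
\end{equation}
\end{theorem}

Appendix~\ref{app:conditions} checks that our conditions hold in the setting of the original theorem, and Appendix~\ref{app:thm} gives the proof.

\begin{remark}[Signs of the dataset weights]
\citet{ZR25} assume that $\beta^*$ and $\beta'$ are positive, and their proof treats the optimal weights as positive throughout. Theorem~\ref{thm:main} includes that case, in which $\beta^*$ and $\beta^+$ are the optimal convex weights. It also allows negative coordinates, which $\beta^+$ can have even when $\beta^*$ and $\beta'$ are positive.
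\end{remark}

\paragraph{Example (a negative weight).} Let $K=2$, let $\xi=\pm1/4$ with equal probability, and take $W=(1,\,1+2\xi,\,1+\xi)$ and $c_1=c_2=c_3=1/32$. Then $\beta^*=(9,1)/10$ and $\beta'=(1,1)/2$, while $\beta^+=(11,-1,5)/15$. The candidate removes a fraction $5/27$ of the excess risk.

\section{Representation of the random shift model by i.i.d.\ samples}\label{sec:coupling}

Theorem~\ref{thm:main} depends only on the joint law of the weights and observations at each $m$, so we may generate them as we please. Take mutually independent variables
\[
V_i\sim W,\qquad U_i^{(k)}\sim\mathrm{Unif}[0,1],\qquad i\ge1,\quad k=0,1,\dots,K+1 .
\]
For each $m$, build the model in two steps.
\begin{itemize}
\item \textbf{Weights by ranks}: For $i\le m$, let $J_i$ be the rank of $U_i^{(0)}$ among $U_1^{(0)},\dots,U_m^{(0)}$, and set $W_{J_i}=V_i$. The ranks form a permutation independent of the $V_i$, so $W_1,\dots,W_m$ are i.i.d.\ copies of $W$.
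\item \textbf{Observations by quantiles}: For $k\ge1$, let $F_k$ be the distribution function of $P_k$, which is continuous and strictly increasing on $[0,1]$. Set $D_i^{(k)}=F_k^{-1}(U_i^{(k)})$. Given the weights, these are independent with laws $P_k$.
\end{itemize}
This is exactly the model of Section~\ref{sec:setting}. The gain is that $D_i^{(k)}$ lies near $U_i^{(k)}$, and the bin carrying $V_i$ lies near $U_i^{(0)}$.

\begin{proposition}[Reduction to i.i.d.\ averages]\label{prop:iid}
In this construction, the following hold for $k=1,\dots,K+1$.

(a) If $\phi\in L^1$, then $E_k\phi$ and $\hat E_k\phi$ converge in probability to $E_f\phi$.

(b) If $\phi\in L^2$ and $E_f\phi=0$, then
\begin{align}
\hat E_k\phi-E_k\phi&=\frac1{n_k}\sum_{i=1}^{n_k}\phi(U_i^{(k)})+o_p(m^{-1/2}),\label{eq:sampling}\\
E_k\phi&=\frac1m\sum_{i=1}^m(V_i^{(k)}-1)\,\phi(U_i^{(0)})+o_p(m^{-1/2}).\label{eq:shift}
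\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:prop}. The result applies to vector-valued functions one coordinate at a time.

\begin{remark}[Why the loss cancels]
By \eqref{eq:shift}, the shift acts like a random reweighting of an unobserved sample of size $m$ from $P_f$, shared by all sources. The averages in \eqref{eq:sampling} and \eqref{eq:shift} therefore both have variance proportional to $E_f\phi^2$. With $\phi$ the gradient of the loss, this gives a common factor that drops out of the ratio of excess risks.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have derived the DUC formula from the i.i.d.\ limit theorems. Table~\ref{tab:compare} shows what replaces each part of the original argument. The main saving is in the first four rows, which together make up its distributional CLT.

\begin{table}[ht]
\centering
\caption{The two proofs compared.}
\label{tab:compare}
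\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Task} & \textbf{Original proof} & \textbf{This proof}\\ \midrule
Distribution shift & CLT imported from earlier work & Lemma~\ref{lem:near} and a variance bound\\
Sampling error & Conditional Berry--Esseen bound & Lemma~\ref{lem:near} and a variance bound\\
Joint limit & Integration of the conditional limit & Independence by construction\\
Unbounded functions & Truncation, with weights bounded below & No separate step\\
Risk expansion & Third derivatives, Lipschitz Hessian & Continuous, dominated Hessian\\
\bottomrule
\end{tabular}
\end{table}

The method has limitations. It gives no rate of convergence, because Lemma~\ref{lem:near} is qualitative. It also relies on the weights being i.i.d.\ across bins, so shifts that are correlated between neighboring bins would need another argument. Finally, we have not considered estimation of the DUC from covariate summaries, which is a separate result of \citet{ZR25}.

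\section*{Appendix}
\appendix

\section{Details of main results}\label{app:main}

Besides basic measure theory, Slutsky's lemma and continuous mapping, we use two facts about i.i.d.\ random vectors $Y_i$. If $E|Y_1|<\infty$, then $n^{-1}\sum_{i\le n}Y_i\to EY_1$ in probability (the law of large numbers). If $E|Y_1|^2<\infty$ and $EY_1=0$, then $n^{-1/2}\sum_{i\le n}Y_i\to N(0,E[Y_1Y_1^\intercal])$ in distribution (the CLT).

\subsection{Technical conditions for Theorem~\ref{thm:main}}\label{app:conditions}

We assume that $\ell_\theta(u)$ is measurable in $u$ and that the following hold.
\begin{enumerate}
\item[(A1)] $\Theta$ is compact, $\ell_\theta(u)$ is continuous in $\theta$, and $\sup_\Theta|\ell_\theta|\in L^1$. The risk $R_f$ has a unique minimizer $\theta_f$.
\item[(A2)] On a closed ball $B\subset\Theta$ with center $\theta_f$ and radius $a>0$, the loss is twice continuously differentiable in $\theta$, and $\sup_B\|\nabla^2\ell_\theta\|\in L^1$. The matrix $H=E_f\nabla^2\ell_{\theta_f}$ is invertible.
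\item[(A3)] The gradient $g=\nabla\ell_{\theta_f}$ lies in $L^2$, and $\Gamma=E_f[gg^\intercal]$ is not the zero matrix.
\end{enumerate}

\paragraph{Relation to the original conditions.} \citet[Appendix~A.2]{ZR25} assume a bounded, twice continuously differentiable loss on a compact set, a unique minimizer $\theta_f$, and that $H$ exists and is invertible. They also assume that the Hessian is Lipschitz near $\theta_f$ with constant $L\in L^2$. For small $a$, this gives $\sup_B\|\nabla^2\ell_\theta\|\le\|\nabla^2\ell_{\theta_f}\|+aL\in L^1$. By Taylor's theorem it also gives
\[
|\ell_{\theta_f+ae}-\ell_{\theta_f-ae}-2a\,e^\intercal g|\le a^3L/3\qquad\text{for every unit vector }e,
\]
so $g\in L^2$. We do not use their conditions on third derivatives or on the signs of $\beta^*$ and $\beta'$.

The requirements that $\theta_f$ be interior and that $\Gamma\ne0$ are implicit in the original, whose proof sets gradients to zero at the minimizers and cancels a factor $\tr(H^{-1}\Gamma)$. Neither can be omitted. For $\ell_\theta(u)=(\theta-u)^2$ on $\Theta=[2,3]$, or $\ell_\theta(u)=\theta^2$ on $\Theta=[-1,1]$, positive weights give $\mathcal E^K=0$ and the ratio is undefined.

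\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
By (A2) and (A3), the gradient and Hessian of the loss are dominated on $B$ by an integrable function, and $P_1$ has density at most $m$. So $R_f$ and $R_1$ are twice continuously differentiable on $B$, with derivatives taken under the integral. Since $\theta_f$ is an interior minimizer, $E_fg=0$ and the invertible matrix $H$ is positive definite. Fix $\beta\in\mathcal B_{K+1}$ and write $\hat\theta=\hat\theta(\beta)$.

\emph{Step 1: the gradient.} Let $S_m=\sqrt m\,(\hat E_\beta g-E_1g)$ and $V_i^\beta=\sum_k\beta_kV_i^{(k)}$. Since $\sum_k\beta_k=1$, Proposition~\ref{prop:iid}(b) gives
\[
S_m=\frac1{\sqrt m}\sum_{i=1}^m(V_i^\beta-V_i^{(1)})\,g(U_i^{(0)})
+\sum_{k=1}^{K+1}\beta_k\sqrt{\frac m{n_k}}\ \frac1{\sqrt{n_k}}\sum_{i=1}^{n_k}g(U_i^{(k)})+o_p(1).
\]
The $K+2$ sums over $i$ are independent, and each has centered i.i.d.\ terms. The terms have covariance $E[(W^\beta-W^{(1)})^2]\,\Gamma$ in the first sum and $\Gamma$ in the others. By the CLT,
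\[
S_m\xrightarrow{d}\sqrt{q(\beta)}\,Z,\qquad Z\sim N(0,\Gamma).
\]
Proposition~\ref{prop:iid}(b) also shows that $E_1g$ and $\hat E_\beta g$ are each $O_p(m^{-1/2})$.

\emph{Step 2: the excess risk.} Let $(\mu,\theta_\mu)$ be either $(E_1,\theta_1)$ or $(\hat E_\beta,\hat\theta)$. By Lemma~\ref{lem:uniform} and linearity, $\mu\ell_\theta\to R_f(\theta)$ uniformly on $\Theta$ and $\mu\nabla^2\ell_\theta\to\nabla^2R_f(\theta)$ uniformly on $B$, in probability. The first limit gives
\[
R_f(\theta_\mu)-R_f(\theta_f)\le2\sup_\Theta|\mu\ell_\theta-R_f(\theta)|=o_p(1).
\]
As $R_f$ is continuous on a compact set and has a unique minimizer, $\theta_\mu\to\theta_f$ in probability. Thus, with probability tending to one, the triangle with vertices $\theta_f,\theta_1,\hat\theta$ lies in the interior of $B$. By the second limit, $\mu\nabla^2\ell_\theta=H+o_p(1)$ uniformly on this triangle. Integrating the Hessian from $\theta_f$ to $\theta_\mu$ gives
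\[
0=\mu\nabla\ell_{\theta_\mu}=\mu g+(H+o_p(1))(\theta_\mu-\theta_f),
\qquad\text{so}\qquad
\theta_\mu-\theta_f=-H^{-1}\mu g+o_p(m^{-1/2}).
\]
Subtracting the two cases, $\sqrt m\,(\hat\theta-\theta_1)=-H^{-1}S_m+o_p(1)$. Now expand $R_1$ at $\theta_1$, where its gradient vanishes:
\[
m\big(R_1(\hat\theta)-R_1(\theta_1)\big)=\tfrac12S_m^\intercal H^{-1}S_m+o_p(1)\xrightarrow{d}q(\beta)\,T,
\qquad T=\tfrac12Z^\intercal H^{-1}Z .
\]
Here $T\ge0$ and $ET=\frac12\tr(H^{-1}\Gamma)\in(0,\infty)$. The map $x\mapsto\min(x,G)$ is bounded and continuous on $[0,\infty)$, so $m\mathcal E(\beta)\to E\min\{q(\beta)T,G\}$. This limit is positive, and it increases to $q(\beta)ET$ as $G\to\infty$. Taking $\beta=\beta^+$ and $\beta=\beta^*$, we obtain
\begin{equation}\label{eq:ratio}
\lim_{G\to\infty}\lim_{m\to\infty}\frac{\mathcal E^{K+1}}{\mathcal E^K}=\frac{q(\beta^+)}{q(\beta^*)}.
\end{equation}

\emph{Step 3: projection.} Consider pairs $(Y,x)$, with $Y$ a square-integrable random variable and $x\in\R^{K+1}$, under the Hilbert norm $\|(Y,x)\|^2=EY^2+|x|^2$. With $e_k$ the standard basis vectors, put
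\[
v_0=(W^{(1)},0),\qquad v_k=(W^{(k)},\sqrt{c_k}\,e_k),\qquad v_\beta=\sum_{k\ge1}\beta_kv_k .
\]
Then $q(\beta)=\|v_0-v_\beta\|^2$, and $v_{\beta^*}$ and $v_{\beta'}$ are the projections of $v_0$ and $v_{K+1}$ onto the affine hull of $v_1,\dots,v_K$. So the residuals $r=v_0-v_{\beta^*}$ and $s=v_{K+1}-v_{\beta'}$ are orthogonal to $M=\operatorname{span}\{v_k-v_1:1\le k\le K\}$. The affine hull of $v_1,\dots,v_{K+1}$ is $v_{\beta^*}+M+\R s$, and hence
\[
\frac{q(\beta^+)}{q(\beta^*)}=\frac{\min_{t\in\R}\|r-ts\|^2}{\|r\|^2}=1-\frac{\langle r,s\rangle^2}{\|r\|^2\,\|s\|^2}.
\]
The first components of $r$ and $s$ have mean zero, so $\langle r,s\rangle$, $\|r\|^2$ and $\|s\|^2$ are the three bracketed expressions in \eqref{eq:duc}. Together with \eqref{eq:ratio}, this proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:iid}}\label{app:prop}

\begin{proof}
Fix $k$, and drop the superscript $(k)$ from $W_j$, $\bar W$, $V_i$, $U_i$ and $D_i$.

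\emph{Quantiles.} The $m$ numbers $E[W_j/\bar W]$ are equal by symmetry and sum to $m$. Each is therefore one, so $D_1$ is marginally uniform. By the law of large numbers, $F_k(u)\to u$ in probability for each $u\in[0,1]$, and monotonicity makes this uniform in $u$. Hence $D_1-U_1=D_1-F_k(D_1)\to0$ in probability. For $\phi\in L^p$, put $\delta_i=\phi(D_i)-\phi(U_i)$. Lemma~\ref{lem:near} gives $E|\delta_1|^p\to0$. Given the weights, the $\delta_i$ are i.i.d.\ with mean $E_k\phi-E_f\phi$.

For $p=1$, both $E_k\phi-E_f\phi$ and $\hat E_k\phi-n_k^{-1}\sum_i\phi(U_i)$ have expected absolute value at most $E|\delta_1|$. With the law of large numbers, this proves (a).

For $p=2$ and $E_f\phi=0$, the remainder in \eqref{eq:sampling} is the average of the $\delta_i$ minus its conditional mean. Its second moment is at most $E\delta_1^2/n_k=o(1/m)$, which proves \eqref{eq:sampling}.

\emph{Ranks.} Let $U'=(J_1-\zeta)/m$, where $\zeta$ is a further independent uniform variable, so that $U'$ is a uniform point of the bin $I_{J_1}$. Since $J_1$ is uniform on $\{1,\dots,m\}$, the variable $U'$ is uniform on $[0,1]$. Also, $J_1/m$ is the fraction of $U_1^{(0)},\dots,U_m^{(0)}$ that are at most $U_1^{(0)}$, so $U'\to U_1^{(0)}$ in probability by the law of large numbers. Let $\phi_j$ be the average of $\phi$ over $I_j$. Jensen's inequality, applied to the average over $\zeta$, and Lemma~\ref{lem:near} give
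\[
\varepsilon_m:=E\big[(\phi_{J_1}-\phi(U_1^{(0)}))^2\big]\le E\big[(\phi(U')-\phi(U_1^{(0)}))^2\big]\to0 .
\]
Because $\sum_j\phi_j=mE_f\phi=0$,
\[
\bar W\,E_k\phi=\frac1m\sum_{j=1}^m(W_j-1)\,\phi_j=\frac1m\sum_{i=1}^m(V_i-1)\,\phi_{J_i}.
\]
Replace each $\phi_{J_i}$ by $\phi(U_i^{(0)})$. The factors $V_i-1$ are centered and independent of each other and of the sample $U^{(0)}$. By this and symmetry in $i$, the error has second moment $\Var(V_1)\,\varepsilon_m/m=o(1/m)$. The resulting i.i.d.\ average is $O_p(m^{-1/2})$, and $\bar W\to1$ in probability. Dividing by $\bar W$ proves \eqref{eq:shift}.
\end{proof}

\section{Proofs of supporting results}\label{app:support}

\subsection{Nearby uniform variables}

The first lemma is proved in the same way as continuity of translations in $L^p$.

\begin{lemma}\label{lem:near}
Let $U$ and $U'_1,U'_2,\dots$ each be uniform on $[0,1]$, with $U'_m\to U$ in probability. If $\phi\in L^p$ and $1\le p<\infty$, then $E|\phi(U'_m)-\phi(U)|^p\to0$.
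\end{lemma}

\begin{proof}
Both variables are uniform, so for every continuous $\psi$ on $[0,1]$,
\[
\|\phi(U'_m)-\phi(U)\|_p\le2\|\phi-\psi\|_p+\|\psi(U'_m)-\psi(U)\|_p .
\]
The last term tends to zero by bounded convergence, and continuous functions are dense in $L^p$.
\end{proof}

\subsection{Uniform convergence}

\begin{lemma}\label{lem:uniform}
Let $A\subset\R^d$ be compact. Let $\psi_\theta(u)$ be measurable in $u$ and continuous in $\theta\in A$, with $\sup_A|\psi_\theta|\in L^1$. If $\mu$ is $E_k$ or $\hat E_k$, then $\sup_A|\mu\psi_\theta-E_f\psi_\theta|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $A_\eta$ be a finite $\eta$-net of $A$, and let $\omega_\eta=\sup\{|\psi_\theta-\psi_{\theta'}|:\theta,\theta'\in A,\ |\theta-\theta'|\le\eta\}$. Then
\[
\sup_{A}|\mu\psi_\theta-E_f\psi_\theta|\le\max_{A_\eta}|\mu\psi_\theta-E_f\psi_\theta|+\mu\omega_\eta+E_f\omega_\eta .
\]
By Proposition~\ref{prop:iid}(a), the right side converges in probability to $2E_f\omega_\eta$. This tends to zero as $\eta\to0$, by uniform continuity in $\theta$ and dominated convergence.
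\end{proof}

\end{document}
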